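# Proximal Methods beyond Fejér Monotonicity: Double Regularization at and below the Critical Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Silva proved that a proximal method with double regularization and relative errors solves monotone variational inequalities over a box, provided that the regularization factor $\mu$ exceeds 1. We show that in $\mathbb R^n$ this bound can be crossed. For any solvable maximal monotone problem over a closed convex set whose interior meets the domain of the operator, the method converges when $\mu>1-10^{-10n}$, the relative error tolerances are sufficiently small constants, and the squared stepsizes have infinite sum. In particular, $\mu=1$ is admissible in every dimension. The proof replaces Fejér monotonicity by a bound on the sum of squared steps, obtained by induction on the dimension. Our class of regularizations includes nonseparable and nongradient kernels, and for this class the margin below 1 is necessarily exponentially small: even the exact method can cycle when $0<\mu\le1-6(0.92)^n$.

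## 1 Introduction and motivation

A double regularization is the sum of a barrier-like distance and $\mu/2$ times the squared Euclidean distance. The first examples were the logarithmic-quadratic and second-order homogeneous kernels of Auslender, Teboulle, and Ben-Tiba [2, 3], and the general class is due to Silva and Eckstein [15]. Building on the error criteria of [8, 16], Eckstein and Silva [10, Theorem 2.6] proved that the resulting proximal method converges with inexact subproblems, for any maximal monotone operator. Their theorem has two restrictions that concern us here:

- The factor $\mu$ must exceed 1, and the error tolerance shrinks to zero with $\mu-1$. This excludes the neural penalty of [15], which has $\mu=1$ and had to be modified for use in [10].
- The constraint set must be a box, and the kernel must be separable.

The first restriction is the more serious one. The analysis shows that each step decreases the squared distance to every solution by a multiple of the squared step length. That multiple vanishes at $\mu=1$, and for $\mu<1$ the estimate does not even imply that the iterates are bounded.

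Other work has enlarged the family of admissible kernels. Auslender and Teboulle [1] take a suitable three-point inequality as an axiom. Burachik and Dutta [7] give a relative error method, without paramonotonicity, for a family containing double regularizations and the entropy distance. Laude [13] proves convergence of relative error Bregman iterations for general Legendre kernels when there is an interior solution and a coercivity condition holds. These analyses also rest on a decreasing measure of distance to the solutions. We know of no earlier result covering all double regularizations with $\mu\le1$, all maximal monotone operators, and a fixed positive tolerance.

Our contributions are as follows:

- Theorem 2.7 proves convergence for $\mu>1-10^{-10n}$ with sufficiently small fixed tolerances. It applies to any closed convex set whose interior meets the domain of the operator, and to any stepsizes with $\sum_k\alpha_k^2=\infty$. The operator need only be maximal monotone, and the problem solvable. The theorem contains [10, Theorem 2.6].
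- Theorem 4.4 gives cycles for $0<\mu\le1-6(0.92)^n$. For the class of kernels defined in Section 2, the critical factor in dimension $n$ is therefore $1-e^{-\Theta(n)}$. These examples use nonseparable, nongradient kernels.
- Proposition 4.5 shows that no factor below 1 works in all dimensions, even for constant stepsizes and (nonseparable) gradient kernels.

The main new tool is Lemma 2.6. It resembles the dimension-dependent length bounds for self-contracted curves and proximal minimization sequences [9, 14]. Those bounds do not apply here, since a monotone operator can generate arbitrarily long rotations. We instead find a subspace on which the iterates nearly follow a skew-symmetric linear system, and then project that subspace away.

Section 2 develops the convergence theory, and Section 3 applies it to the unmodified neural penalty. Section 4 constructs the cycles, using a barrier described in Appendix A.

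## 2 Convergence theory for monotone operators

We study the problem

$$0\in T(z)+N_B(z),\tag{1}$$

where $T$ is maximal monotone on $\mathbb R^n$, $B$ is closed and convex, and $\operatorname{dom}T\cap\operatorname{int}B\ne\emptyset$. We use two standard facts [4]. First, the sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other; thus $T+N_B$ is maximal. Second, a maximal monotone operator $A$ is surjective if $\inf\|A(x)\|\to\infty$ as $\|x\|\to\infty$.

**Definition 2.1** *A* double regularization *for $B$ with factor $\mu>0$ is a map*

$$G(x,y)=(1+\mu)(x-y)+H(x,y),\qquad x,y\in\operatorname{int}B,$$

*such that each $G(\cdot,y)$ is a monotone homeomorphism of $\operatorname{int}B$ onto $\mathbb R^n$, and*

$$\langle z-x,H(x,y)\rangle\le\|x-y\|^2\qquad\text{for all }z\in B.\tag{2}$$

*It is of* gradient type *if each $G(\cdot,y)$ is a gradient.*

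The kernels $\widetilde D(x,y)=D(x,y)+\frac\mu2\|x-y\|^2$ of [10, 15] correspond to $G=\nabla_1\widetilde D$. For them, (2) is a rearrangement of the inequality $\langle z-x,\nabla_1D(x,y)\rangle\le\langle z-y,x-y\rangle$ of [15, Lemma 3.3]. Proximal kernels that are not gradients appear, for example, in [6]. Appendix A supplies a kernel of gradient type for every $B$.

Apart from the setting and the parameter ranges, the following is Algorithm 2.2 of [10].

**Algorithm 2.2** *Let $G$ be a double regularization for $B$ with factor $\mu>0$.*

1. **Initialization:** *Choose $\sigma,\zeta\ge0$ and $z^0\in\operatorname{int}B$.*
2. **Iteration:** *For $k=1,2,\ldots$, choose $\alpha_k>0$. Find $\tilde z^k\in B$ and $\tilde v^k\in T(\tilde z^k)$ such that the solution $z^k$ of $G(z^k,z^{k-1})=-\alpha_k\tilde v^k$ satisfies*

$$\langle z^k-\tilde z^k,\alpha_k\tilde v^k\rangle\ge-\frac\sigma2\|z^k-z^{k-1}\|^2,\tag{3}$$

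$$\|z^k-\tilde z^k\|\le\zeta\|z^k-z^{k-1}\|.\tag{4}$$

Our $\sigma$ is $\mu-1$ times the parameter of the same name in [10], so the range treated there is $0<\sigma<\mu-1$. We call a step *exact* if $\tilde z^k=z^k$.

As in [10, Lemma 2.1], expanding the inner product and using (2) gives, for $z\in B$,

$$\langle z-x,G(x,y)\rangle\le\frac{1+\mu}2\big(\|z-y\|^2-\|z-x\|^2\big)+\frac{1-\mu}2\|x-y\|^2.\tag{5}$$

An exact step always exists. Indeed, $G(\cdot,y)$ is maximal monotone because its inverse is continuous and monotone on $\mathbb R^n$, so $\alpha T+G(\cdot,y)$ is maximal as well. Fix $z\in\operatorname{dom}T\cap B$. For $v\in T(x)$, monotonicity and (5) give $\langle x-z,\alpha v+G(x,y)\rangle\ge\mu\|x\|^2-O(1+\|x\|)$. Hence $\alpha T+G(\cdot,y)$ is surjective.

**Lemma 2.3** *Let $\delta=(1-\mu+\sigma)/(1+\mu)$. For all $k\ge1$ and $z\in B$,*

$$\frac{2\alpha_k}{1+\mu}\langle\tilde v^k,\tilde z^k-z\rangle\le\|z-z^{k-1}\|^2-\|z-z^k\|^2+\delta\|z^k-z^{k-1}\|^2.\tag{6}$$

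*Proof.* We have

$$\alpha_k\langle\tilde v^k,\tilde z^k-z\rangle=\langle z-z^k,G(z^k,z^{k-1})\rangle-\langle z^k-\tilde z^k,\alpha_k\tilde v^k\rangle.$$

Apply (5) to the first term and (3) to the second. □

When $\delta<0$, it suffices to take $z$ to be a solution. To reach $\delta\ge0$, we will also use (6) with $z=\tilde z^j$, for all pairs $j,k$.

### 2.1 Bounding the sum of squared steps

A *chain* in a Euclidean space consists of points $x^0,\ldots,x^N$ and $y^1,\ldots,y^N$, and numbers $\tau_k>0$ and $b_k\ge0$, such that, with $\Delta^k=x^k-x^{k-1}$ and for all $1\le j,k\le N$,

$$\frac{\langle\Delta^k,y^j\rangle+b_k}{\tau_k}+\frac{\langle\Delta^j,y^k\rangle+b_j}{\tau_j}\ge0,\tag{7}$$

$$\|y^k-x^k\|^2\le b_k,\qquad\|x^k\|^2-\|x^{k-1}\|^2\le b_k.\tag{8}$$

Its *budget* is $E=\|x^0\|^2+\sum_kb_k$, and we write $Q=\sum_k\|\Delta^k\|^2$.

Any run of consecutive steps of a chain is a chain. We may also multiply all the $\tau_k$ by a positive constant, or multiply the points by $t$ and the $b_k$ by $t^2$. A chain is *normalized* if, for all $k$,

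$$\sum_j\tau_j=1,\qquad\sum_jb_j\le1,\qquad\|x^k\|\le1,\qquad\tfrac12\le\|y^k\|\le1.$$

Our goal is to bound $Q$ by a multiple of $E$. The first lemma selects the subspace to be removed. Its constants depend only on the dimension of that subspace, which is what makes the final bound singly exponential. The cutoff argument in its proof is borrowed from quantitative versions of the Gearhart–Prüss theorem [12, 17].

**Lemma 2.4** *Let $\Sigma$ and $M$ be real $n\times n$ matrices, with $\Sigma$ symmetric and positive semidefinite. Suppose that*

$$\operatorname{tr}\Sigma\ge\tfrac14,\qquad M+M^\top\succeq-2I,\qquad\Sigma M+M^\top\Sigma\preceq8I.$$

*Then there are a subspace $U$ of dimension $d\ge1$ and a number $\kappa\in[0,73d^2]$ such that*

$$(M+\kappa I)U\subseteq\Sigma U,\qquad\|a\|\le512d^5\|\Sigma a\|\quad\text{for all }a\in U.\tag{9}$$

*Proof.* We first treat positive definite $\Sigma$, allowing $9I$ in place of $8I$. Since $\sum_jj^{-2}<2$, there is an $m$ such that the $m$th largest eigenvalue of $\Sigma$ is at least $s=1/(8m^2)$. Put

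$$\kappa=1+9/s=1+72m^2,\qquad L=\Sigma^{-1}(M+\kappa I).$$

Give $\mathbb C^n$ the inner product with norm $|a|_\Sigma^2=a^*\Sigma a$. Then

$$\operatorname{Re}\langle La,a\rangle_\Sigma\ge(\kappa-1)\|a\|^2.\tag{10}$$

Thus the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $L$ can be ordered so that their real parts satisfy $0<\rho_1\le\cdots\le\rho_n$. We will bound $h=\sum_{j\ge m}1/\rho_j$ from below.

By Schur's theorem, $L$ has an invariant subspace $V\subseteq\mathbb C^n$ of dimension $n-m+1$ on which its eigenvalues are $\lambda_m,\ldots,\lambda_n$. This subspace meets the span of the first $m$ eigenvectors of $\Sigma$ nontrivially. It therefore contains a vector $a_0$ with $|a_0|_\Sigma=1$ and $\|\Sigma a_0\|^2\ge s$.

Let $a(t)=e^{-tL}a_0$, which decays exponentially, and let $J=\int_0^\infty|a(t)|_\Sigma^2\,dt$. By (10) and the hypothesis,

$$\frac d{dt}|a|_\Sigma^2\le-\frac{18}s\|a\|^2,\qquad\frac d{dt}\|\Sigma a\|^2\ge-9\|a\|^2-2\kappa|a|_\Sigma^2.$$

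Integrating both inequalities gives $s\le s/2+2\kappa J$, so $J\ge s/(4\kappa)$.

For an upper bound on $J$, choose a $\Sigma$-orthonormal basis of $V$ in which $L|_V$ is upper triangular. For real $\omega$, the matrix $R$ of $(L|_V+\mathrm i\omega)^{-1}$ is upper triangular and satisfies $|R_{jj}|\le1/\rho_j$. Moreover, $R+R^*\succeq0$ by (10). The $2\times2$ principal minors of $R+R^*$ give $|R_{jl}|^2\le4/(\rho_j\rho_l)$ for $j<l$. Hence the Frobenius norm of $R$ is at most $2h$.

Now let $\chi(t)=\min\{t/(2h),1\}$, and extend $u=\chi a$ by zero to $t<0$. Then $u'+Lu=\chi'a$. Since $|a(t)|_\Sigma\le1$, Plancherel's theorem yields

$$\int|u|_\Sigma^2\le4h^2\int|\chi'a|_\Sigma^2\le2h.$$

As $u=a$ for $t\ge2h$, we get $J\le4h$. Consequently $h\ge s/(16\kappa)$, and so some $l\ge m$ has $\rho_l\le32\kappa l^2/s$.

Let $U\subseteq\mathbb R^n$ be the real invariant subspace of $L$ belonging to all eigenvalues with real part at most $\rho_l$. Its dimension satisfies $d\ge l\ge m$. Hence $\kappa\le73d^2$ and

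$$\operatorname{tr}(L|_U)\le d\rho_l\le256\kappa d^5.$$

Invariance gives the inclusion in (9). Any $a\in U$ with $|a|_\Sigma=1$ belongs to a $\Sigma$-orthonormal basis of $U$, so (10) gives $(\kappa-1)\|a\|^2\le\operatorname{tr}(L|_U)$. Therefore, for all $a\in U$,

$$\|a\|^2\le512d^5|a|_\Sigma^2\le512d^5\|a\|\,\|\Sigma a\|,$$

which proves (9).

For singular $\Sigma$, apply this result to $\Sigma+\eta I$ and let $\eta\downarrow0$. Pass to a subsequence along which $d$ is constant and both $\kappa$ and an orthonormal basis of $U$ converge. The inequality in (9) passes to the limit. So does the inclusion, because that inequality bounds the preimages in $U$ uniformly. □

**Lemma 2.5** *Consider a normalized chain in $\mathbb R^n$. There is an orthogonal projector $P$ of rank $d\ge1$ such that*

$$\sum_k\|P\Delta^k\|^2\le5\cdot10^6d^{10},$$

*and such that the points $(I-P)x^k$ and $(I-P)y^k$, with the same $\tau_k$ and suitable $b_k'$, form a chain with budget at most $5\cdot10^6d^{10}$.*

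*Proof.* Put $c_{kj}=\langle\Delta^k,y^j\rangle/\tau_k+\langle\Delta^j,y^k\rangle/\tau_j$. Then

$$\sum_{k,j}\tau_k\tau_jc_{kj}=2\Big\langle x^N-x^0,\sum_j\tau_jy^j\Big\rangle\le4.$$

By (7), the negative terms of this sum have total magnitude at most $2\sum_kb_k\le2$. Thus $\sum_{k,j}\tau_k\tau_j|c_{kj}|\le8$. Define

$$\Sigma=\sum_j\tau_jy^j(y^j)^\top,\qquad M=\sum_j\Delta^j(y^j)^\top,$$

$$w^k=\tau_k\sum_j\tau_jc_{kj}y^j=\Sigma\Delta^k+\tau_kM^\top y^k.$$

We have $\operatorname{tr}\Sigma\ge1/4$ and $\sum_k\|w^k\|\le8$. It follows that $\Sigma M+M^\top\Sigma=\sum_kw^k(y^k)^\top$ has norm at most 8. Writing $u^{\otimes2}=uu^\top$, we also have

$$M+M^\top=\sum_k\big[(y^k-x^{k-1})^{\otimes2}-(y^k-x^k)^{\otimes2}\big]+(x^N)^{\otimes2}-(x^0)^{\otimes2}\succeq-2I.$$

Take $U$, $d$, and $\kappa$ from Lemma 2.4, put $\Lambda=512d^5$, and let $P$ be the projector onto the $d$-dimensional space $\Sigma U$.

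Each $p\in\Sigma U$ equals $\Sigma a$ for a unique $a\in U$, and $\|a\|\le\Lambda\|p\|$. By (9), the rule $Ap=(M+\kappa I)a$ defines a linear map of $\Sigma U$ into itself. It satisfies

$$|\langle p,Ap\rangle|=|a^\top\Sigma Ma+\kappa\langle p,a\rangle|\le(4\Lambda^2+\kappa\Lambda)\|p\|^2.$$

Hence the skew-symmetric part $S$ of $A$ satisfies $\|A-S\|\le4\Lambda^2+\kappa\Lambda$. Define $f^k\in\Sigma U$ by

$$P\Delta^k=\tau_kSPy^k+f^k.\tag{11}$$

For $p=\Sigma a$ as above,

$$\langle p,f^k\rangle=\langle a,w^k\rangle+\tau_k\big\langle(S-A)p+\kappa a,\,y^k\big\rangle.$$

Maximizing over unit vectors $p$ for each $k$, and then summing, we obtain

$$F:=\sum_k\|f^k\|\le8\Lambda+4\Lambda^2+2\kappa\Lambda\le1.2\cdot10^6d^{10}.$$

Let $t_k=\|P(y^k-x^{k-1})\|^2$. Taking the inner product of (11) with $2Py^k$ gives

$$2\langle f^k,y^k\rangle=t_k-\|P(y^k-x^k)\|^2+\|Px^k\|^2-\|Px^{k-1}\|^2.\tag{12}$$

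Summing over $k$ yields $\sum_kt_k\le2F+2$. Therefore

$$\sum_k\|P\Delta^k\|^2\le2\sum_k(t_k+b_k)\le4F+6,$$

which proves the first claim.

For the second, put $b_k'=b_k+t_k+2\|f^k\|$. Since $S$ is skew-symmetric, (11) gives

$$\frac{\langle P\Delta^k,Py^j\rangle}{\tau_k}+\frac{\langle P\Delta^j,Py^k\rangle}{\tau_j}\le\frac{\|f^k\|}{\tau_k}+\frac{\|f^j\|}{\tau_j}.$$

Subtracting this from (7) shows that the projected points satisfy (7) with the numbers $b_k'$. The first inequality in (8) survives projection. The second follows because (12) gives $\|Px^{k-1}\|^2-\|Px^k\|^2\le t_k+2\|f^k\|$. The new budget is at most $4F+4$. □

**Lemma 2.6** *Every chain in a space of dimension $n$ satisfies $Q\le C^nE$, where $C=2\cdot10^9$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For a normalized chain, Lemma 2.5, the induction hypothesis, and $d^{10}\le C^{d-1}$ give

$$Q\le5\cdot10^6d^{10}(1+C^{n-d})\le10^7C^{n-1}.\tag{13}$$

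For a general chain, put $\gamma_k=b_k+\big|\|x^k\|^2-\|x^{k-1}\|^2\big|$. By (8), the increases of $\|x^k\|^2$ total at most $\sum_kb_k$, and so its decreases total at most $E$. Thus $\sum_k\gamma_k\le3E$ and $\|x^k\|^2\le E$.

Divide the steps into consecutive blocks as follows. A block starting from $x^i$, with $r=\|x^i\|$, is closed by the first step $j>i$ for which

$$\Gamma:=\sum_{k=i+1}^j\gamma_k\ge r^2/25.$$

The next block starts from $x^j$. The last block may have no closing step. The sum of $r^2$ over all blocks is then at most $75E+E$.

A closing step satisfies $\|\Delta^j\|^2\le4(r^2+\Gamma)\le104\Gamma$. The closing steps therefore contribute at most $312E$ to $Q$.

If a block has other steps, then $r>0$, and the $b_k$ of those steps sum to at most $r^2/25$. Those steps also satisfy

$$\big|\|x^k\|^2-r^2\big|\le r^2/25,\qquad\|y^k-x^k\|\le r/5.$$

After multiplying the points by $3/(4r)$ and rescaling the $\tau_k$, they form a normalized chain. By (13), they contribute at most $\frac{16}9r^2\cdot10^7C^{n-1}$. Altogether,

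$$Q\le(312+136\cdot10^7C^{n-1})E\le C^nE.\qquad\square$$

### 2.2 Convergence

**Theorem 2.7** *Let $\varepsilon_n=10^{-10n}$. Suppose that (1) has a solution, that $\sum_k\alpha_k^2=\infty$, and that one of the following holds:*

*(a) $\sigma<\mu-1$;*

*(b) $\sigma\le\mu-1+\varepsilon_n$ and $\zeta^2\le\varepsilon_n$.*

*Then the sequences $\{z^k\}$ and $\{\tilde z^k\}$ of Algorithm 2.2 converge to the same solution of (1). In case (b), every solution $z^*$ satisfies*

$$\sum_{k\ge1}\|z^k-z^{k-1}\|^2\le10^{10n}\|z^0-z^*\|^2.\tag{14}$$

*Proof.* Fix a solution $z^*$, and put $x^k=z^k-z^*$, $y^k=\tilde z^k-z^*$, and $\Delta^k=z^k-z^{k-1}$. Since $\tilde v^k\in(T+N_B)(\tilde z^k)$, the left side of (6) is nonnegative at $z=z^*$. Thus

$$\|x^k\|^2\le\|x^{k-1}\|^2+\delta\|\Delta^k\|^2.\tag{15}$$

In case (a) we have $\delta<0$, so $\sum_k\|\Delta^k\|^2<\infty$, just as in [10].

In case (b) we have $\delta\le\varepsilon_n$. Define

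$$p_k=\tfrac12\big(\|x^{k-1}\|^2-\|x^k\|^2+\varepsilon_n\|\Delta^k\|^2\big)\ge0,\qquad b_k=p_k+\varepsilon_n\|\Delta^k\|^2.$$

Conditions (8) follow from (4) and (15). Taking $z=\tilde z^j$ in (6) gives

$$\frac{\langle\tilde v^k,\tilde z^k-\tilde z^j\rangle}{1+\mu}\le\frac{\langle\Delta^k,y^j\rangle+p_k}{\alpha_k}.$$

Add the same inequality with $j$ and $k$ exchanged. Monotonicity of $T$ then gives (7) with $\tau_k=\alpha_k$.

The first $N$ steps therefore form a chain, with $E\le\frac32\|x^0\|^2+\frac32\varepsilon_nQ$. Since $C^n\varepsilon_n\le1/5$, Lemma 2.6 yields

$$Q\le\tfrac32C^n\|x^0\|^2+\tfrac3{10}Q.$$

Rearranging and letting $N\to\infty$ proves (14).

In both cases, then, $\sum_k\|\Delta^k\|^2<\infty$. By (15), $\|z^k-z^*\|$ converges for every solution $z^*$, and by (4), $\tilde z^k-z^k\to0$. Because $\sum_k\alpha_k^2=\infty$, there is a subsequence along which $\|\Delta^k\|/\alpha_k\to0$. We may assume that $z^k\to\bar z$ along it.

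Let $w\in(T+N_B)(z)$. Monotonicity, (6), and the boundedness of $\{z^k\}$ give

$$\langle w,\tilde z^k-z\rangle\le\langle\tilde v^k,\tilde z^k-z\rangle\le K_z\|\Delta^k\|/\alpha_k,$$

with $K_z$ independent of $k$. In the limit, $\langle w,z-\bar z\rangle\ge0$. By maximality of $T+N_B$, the point $\bar z$ solves (1). Hence $\|z^k-\bar z\|$ converges, and its limit must be zero. □

Case (b) allows fixed positive values of $\sigma$ and $\zeta$ whenever $\mu>1-\varepsilon_n$. The stepsize condition is that of Brézis and Lions [5] for the classical method. When $\mu=1$, the constant $\varepsilon_n$ need not be known: tolerances $\sigma_k,\zeta_k$ that tend to zero at any rate suffice, since the theorem applies to a tail of the sequence.

Some restriction on $\zeta$ is necessary in case (b). Take $B=\mathbb R_+^2$, $T=\partial\|\cdot\|$, and the logarithmic-quadratic kernel $G_i(x,y)=x_i-y_i^2/x_i$, which has $\mu=1$. Let $\alpha_k=4$ and $\tilde z^k=0$. The sequence alternating between $(1,2)$ and $(2,1)$ then satisfies (3) and (4) with $\sigma=0$ and $\zeta=2$.

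## 3 Application to convex programming

Consider minimizing $f(x)$ subject to $g(x)\le0$ and $x\in X$. Here $f,g_1,\ldots,g_m:\mathbb R^n\to\mathbb R$ are convex and differentiable, and $X$ is closed and convex. The KKT pairs are the solutions of (1) with $B=\mathbb R^n\times\mathbb R^m_+$ and the maximal monotone operator

$$T(x,y)=\big(\nabla f(x)+\nabla g(x)^\top y,\,-g(x)\big)+N_{X\times\mathbb R^m_+}(x,y).$$

The neural kernel of [15] (see also [10, Appendix A]) gives a double regularization with $\mu=1$, namely

$$G\big((x,y),(x',y')\big)=\big(2(x-x'),\ y'\log_2(2^{y/y'}-1)\big),$$

with operations on $y$ taken componentwise.

Start from any $x^0$ and any $y^0>0$. At iteration $k$, choose $\tilde x^k\in X$ and $t^k\in N_X(\tilde x^k)$, and set

$$y_i^k=y_i^{k-1}\log_2\big(1+2^{\alpha_kg_i(\tilde x^k)/y_i^{k-1}}\big),$$

$$x^k=x^{k-1}-\frac{\alpha_k}2\big(\nabla f(\tilde x^k)+\nabla g(\tilde x^k)^\top y^k+t^k\big).$$

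Accept the choice if

$$\|\tilde x^k-x^k\|\le\rho_k\|(x^k,y^k)-(x^{k-1},y^{k-1})\|.\tag{16}$$

Exact minimization of the proximal augmented Lagrangian over $X$ corresponds to $\tilde x^k=x^k$.

**Corollary 3.1** *Suppose that a KKT pair exists, that $\sum_k\alpha_k^2=\infty$, and that $\rho_k\le\varepsilon_{n+m}/4$ for all large $k$, as holds whenever $\rho_k\to0$. Then $(x^k,y^k)$ converges to a KKT pair.*

*Proof.* This is Algorithm 2.2 with $z^k=(x^k,y^k)$ and $\tilde z^k=(\tilde x^k,y^k)$. The left side of (3) equals $-2\langle x^k-\tilde x^k,x^k-x^{k-1}\rangle$. Hence (16) implies (3) and (4) with $\sigma=4\rho_k$ and $\zeta=\rho_k$. Apply Theorem 2.7(b) to a tail of the sequence. □

A later relative error criterion of Eckstein and Silva [11] dispenses with the primal proximal term, but it concerns the classical quadratic penalty.

## 4 Cycling examples

We now show that an exponentially small $\varepsilon_n$ cannot be avoided in Theorem 2.7.

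A *loop* consists of a skew-symmetric matrix $S$, points $x^0,\ldots,x^N$ with $x^N=x^0$, and numbers $\tau_1,\ldots,\tau_N>0$. For a loop we write

$$\Delta^k=x^k-x^{k-1},\qquad e^k=\Delta^k-\tau_kSx^k,\qquad h_k=\max_j\langle e^k,x^k-x^j\rangle.$$

The defect $e^k$ measures the departure from a classical proximal step. Our first lemma shows that a kernel can supply this defect.

**Lemma 4.1** *Let $0<\mu<1$. Suppose that a loop has $N\ge2$ distinct points $x^1,\ldots,x^N$, and that*

$$(1+\mu)h_k<\|\Delta^k\|^2,\qquad6\|e^k\|\le\|\Delta^k\|\qquad\text{for all }k.$$

*Then there are a compact convex set $B$ and a double regularization with factor $\mu$ for which the loop, repeated periodically, is an exact run of Algorithm 2.2 with $T=-(1+\mu)S$ and $\alpha_k=\tau_k$.*

*Proof.* Put $u^k=(1+\mu)e^k$. Let $B$ be a sufficiently small closed convex neighborhood of the convex hull of the loop. Then, for some $\theta\in(0,1)$ and all $k$,

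$$\max_{z\in B}\langle u^k,x^k-z\rangle\le(1-\theta)\|\Delta^k\|^2,\qquad3\|u^k\|\le(1-\theta)\|\Delta^k\|.$$

For $y=x^{k-1}$, take the function $\psi$ of Lemma A.1 with $\nabla\psi(x^k)=0$, and define

$$H(x,y)=\theta\nabla\psi(x)-\max\{1-3t,0\}\,u^k,\qquad t=\frac{\|x-x^k\|}{\|\Delta^k\|}.\tag{17}$$

For $y$ outside the loop, keep only the first term, with any $\psi$ that Lemma A.1 gives for $y$.

The second term of (17) is 1-Lipschitz in $x$. Thus $G(\cdot,y)$ is maximal monotone, strongly monotone, and continuous on its domain $\operatorname{int}B$. It is therefore a homeomorphism onto $\mathbb R^n$. For $t\le1/3$ and $z\in B$,

$$\begin{aligned}(1-3t)\langle u^k,x-z\rangle&\le(1-\theta)(1-3t)(1+t/3)\|\Delta^k\|^2\\&\le(1-\theta)(1-t)^2\|\Delta^k\|^2\le(1-\theta)\|x-y\|^2.\end{aligned}$$

Together with Lemma A.1, this proves (2). Finally,

$$G(x^k,x^{k-1})=(1+\mu)(\Delta^k-e^k)=-\tau_kT(x^k).\qquad\square$$

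In these examples $B$ is compact and $T$ is continuous, so (1) has a solution.

### 4.1 Adding a plane

We build loops by inserting a small, fast copy of a given loop into one turn of a slow rotation. We identify $\mathbb C$ with $\mathbb R^2$, and primes refer to the new loop.

**Lemma 4.2** *Consider a loop in $\mathbb R^n$ with $x^0=0$. Let $\nu>0$ and $\gamma_k\ge0$ satisfy*

$$\lambda:=\sum_k\big(\gamma_k-\nu\tau_k^2/2\big)>0.$$

*For small $\eta>0$ there is a loop in $\mathbb R^n\times\mathbb C$ with distinct points, starting at $(0,1)$, such that $S'(0,p)=(0,\mathrm ip)$. As $\eta\to0$, the last coordinates of its points have modulus $1+o(1)$, and the following hold.*

*(a) For $k\le N$, we have $\tau_k'=\eta\sqrt\nu\,\tau_k$ and*

$$\|\Delta'^k\|^2=\eta^2\big(\|\Delta^k\|^2+\nu\tau_k^2+o(1)\big),\qquad\|e'^k\|=\eta\big(\|e^k\|+o(1)\big),$$

$$h_k'\le\eta^2\big(\max\{h_k,\ \langle e^k,x^k\rangle+2\gamma_k\}+o(1)\big).$$

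*The last bound remains true if the maximum defining $h_k'$ also includes all points $(0,p)$ with $|p|\le1$.*

*(b) The remaining steps have a common stepsize $\tau=o(1)$. They satisfy $\|\Delta'^k\|=\tau(1+o(1))$ and $\|e'^k\|=O(\tau^3)$, uniformly in $k$.*

*(c) The sum of all squared stepsizes is $\eta^2\big(2\sum_k\gamma_k+o(1)\big)$.*

*Proof.* Let $S'(x,p)=\big(Sx/(\eta\sqrt\nu),\mathrm ip\big)$. For $k\le N$, use the points $(\eta x^k,p^k)$, where

$$p^0=1,\qquad p^k=\frac{p^{k-1}}{1-\eta^2\gamma_k-\mathrm i\tau_k'}.$$

Then $e'^k=(\eta e^k,\eta^2\gamma_kp^k)$ and $p^k=1+O(\eta)$. Moreover,

$$\ell:=\log|p^N|=\lambda\eta^2+O(\eta^4)>0.$$

Put $\phi=2\pi-\arg p^N$, $J=\lceil\phi^2/(2\ell)\rceil$, and $\tau=\phi/J$. Return from $(0,p^N)$ to $(0,1)$ in $J$ steps of size $\tau$, each multiplying $p$ by $e^{\mathrm i\tau-\ell/J}$. The argument of $p$ increases strictly through exactly one turn, so the points are distinct.

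Since $\ell/J=\tau^2/2+O(\tau^3)$, the defect of a return step ending at $(0,p)$ has last coordinate

$$p\big(1-e^{\ell/J-\mathrm i\tau}-\mathrm i\tau\big)=O(\tau^3).$$

This gives (b). Also $J\tau^2=\eta^2(2\lambda+o(1))$, which gives (c).

In (a), only the bound on $h_k'$ remains to be checked. A comparison point $(\eta x^j,p^j)$ with $j\le N$ contributes $\eta^2\big(\langle e^k,x^k-x^j\rangle+O(\eta)\big)$. A comparison point $(0,p)$ with $|p|\le1+o(1)$ contributes at most $\eta^2\big(\langle e^k,x^k\rangle+2\gamma_k+o(1)\big)$. □

**Lemma 4.3** *For each $m\ge0$ there is a loop in $\mathbb R^{2m}$ with $x^0=0$ such that the numbers $w_k=\|\Delta^k\|^2+2\tau_k^2$ satisfy*

$$2h_k<w_k,\qquad36\|e^k\|^2<w_k\qquad\text{for all }k,\tag{18}$$

$$\sum_kw_k\ge2(6/5)^m\sum_k\tau_k^2.\tag{19}$$

*Proof.* For $m=0$, take one step in the zero-dimensional space. Given a loop for $m$, put

$$A=\sum_k\tau_k^2,\qquad\nu=\tfrac23,\qquad\gamma_k=\tfrac15\big(w_k-2\langle e^k,x^k\rangle\big).$$

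Since $x^0=0$, we have $\langle e^k,x^k\rangle\le h_k$, so $\gamma_k>0$. Since $S$ is skew-symmetric and the loop is closed, $2\sum_k\langle e^k,x^k\rangle=\sum_k\|\Delta^k\|^2$. Thus $\sum_k\gamma_k=2A/5>\nu A/2$, and Lemma 4.2 applies.

For $k\le N$ we have

$$w_k'=\eta^2(w_k+o(1)),\qquad2\big(\langle e^k,x^k\rangle+2\gamma_k\big)=w_k-\gamma_k<w_k.$$

Hence, for small $\eta$, these steps satisfy (18), even when all $(0,p)$ with $|p|\le1$ are included as comparison points. The return steps do so by part (b). By part (c), the squared stepsizes sum to $\eta^2(4A/5+o(1))$. As $5/4>6/5$, inequality (19) holds strictly with $m+1$ in place of $m$. Fix such an $\eta$, small enough that also $|p|\le3/2$ on the new loop.

It remains to make the loop pass through the origin. For a small $\tau>0$ and an integer $J\ge\tau^{-3}$, join $0$ to $(0,1)$, and $(0,1)$ back to $0$, by the paths

$$\big(0,\tfrac jJe^{\mathrm i(j-J)\tau}\big)\qquad\text{and}\qquad\big(0,(1-\tfrac jJ)e^{\mathrm ij\tau}\big),\qquad j=0,\ldots,J,$$

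using the stepsize $\tau$. A step on either path that ends at $(0,p)$ has defect $\big(0,\tau^2p/2+O(\tau^3)\big)$. For such a step,

$$2h\le\tau^2\big(|p|^2+\tfrac32\big)+O(\tau^3),\qquad w=\tau^2\big(|p|^2+2\big)+O(\tau^3).$$

So (18) holds on both paths when $\tau$ is small. Now follow the first path, go around the new loop many times, and follow the second path. With enough repetitions, (19) holds for $m+1$. □

### 4.2 The critical factor

**Theorem 4.4** *Suppose that $0<\mu\le1-6(0.92)^n$. Then there are a compact convex set $B\subset\mathbb R^n$ with nonempty interior, a skew-symmetric linear operator $T$, and a double regularization with factor $\mu$ for which Algorithm 2.2 has a nonconstant periodic run with exact steps and periodic stepsizes.*

*Proof.* The hypothesis forces $n\ge2$. With $m=\lfloor n/2\rfloor-1$,

$$4(5/6)^m\le4(6/5)^{3/2}(5/6)^{n/2}<6(0.92)^n\le1-\mu.$$

Apply Lemma 4.2 to the loop of Lemma 4.3, with $\nu=2$ and $\gamma_k=(1-\mu)w_k/8$. The condition $\lambda>0$ follows from (19).

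For $k\le N$ we have $\|\Delta'^k\|^2=\eta^2(w_k+o(1))$ and $h_k'\le\eta^2(h_k+2\gamma_k+o(1))$. By (18),

$$(1+\mu)(h_k+2\gamma_k)<\frac{(1+\mu)(3-\mu)}4\,w_k\le w_k.$$

This and the second inequality in (18) give the hypotheses of Lemma 4.1 for these steps, once $\eta$ is small. The return steps satisfy them by Lemma 4.2(b). Embed the loop in $\mathbb R^n$ and apply Lemma 4.1. □

The kernels (17) are not gradients. For gradient kernels, we obtain cycles in a smaller range of factors, whose upper end still tends to 1.

**Proposition 4.5** *If $0<\mu<(m-1)/(m+1)$, the conclusion of Theorem 4.4 holds in $\mathbb R^{2m}$ with a constant stepsize and a double regularization of gradient type.*

*Proof.* Put $a_l=1-l/(m+1)$, and consider in $\mathbb C^m$

$$x(t)=\big(\sqrt{a_l}\,e^{\mathrm ilt}/l\big)_{l=1}^m,\qquad S=\operatorname{diag}(\mathrm il),\qquad\tau=2\pi/N,\qquad x^k=x(k\tau).$$

Then $\|\Delta^k\|^2=m\tau^2/2+O(\tau^3)$ and $e^k=-\frac{\tau^2}2x''(k\tau)+O(\tau^3)$. The Fejér kernel $1+2\sum_la_l\cos lt$ is nonnegative, so

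$$\langle-x''(t),x(t)-x(s)\rangle=\sum_la_l\big(1-\cos l(t-s)\big)\le\frac{m+1}2.$$

Put $u^k=(1+\mu)e^k$. Since $(1+\mu)(m+1)<2m$, we can fix $\theta\in(0,1/4)$ and a compact convex neighborhood $B$ of the curve such that, for all large $N$,

$$\max_{z\in B}\langle u^k,x^k-z\rangle\le(1-4\theta)\|\Delta^k\|^2.$$

Let $\chi$ be a rescaled copy of a fixed smooth bump function, with values in $[0,1]$, with $\chi(x^k)=1$, and with support within distance $\theta\|\Delta^k\|$ of $x^k$. Replace the second term of (17) by $\nabla\varphi(x)$, where

$$\varphi(x)=-\tau^{7/2}\chi(x)\tanh\big(\tau^{-7/2}\langle u^k,x-x^k\rangle\big).$$

Because $\|u^k\|=O(\tau^2)$, we have

$$\nabla\varphi(x^k)=-u^k,\qquad\nabla\varphi(x)=-c(x)u^k+O(\tau^{5/2}),\qquad\nabla^2\varphi(x)=O(\tau^{1/2}),$$

with $0\le c(x)\le1$. For large $N$, the map $\nabla\varphi$ is therefore 1-Lipschitz. On the support of $\chi$, for all $z\in B$,

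$$\langle z-x,\nabla\varphi(x)\rangle\le(1-\theta)^3\|\Delta^k\|^2\le(1-\theta)\|x-x^{k-1}\|^2.$$

The rest of the proof of Lemma 4.1 applies unchanged. □

### 4.3 Conclusions from the examples

Consider the exact method in $\mathbb R^n$, with stepsizes bounded away from zero. Let $\mu_n^*$ be the infimum of those $\bar\mu>0$ for which it converges on every solvable problem (1), with every kernel of Definition 2.1 whose factor is at least $\bar\mu$. Theorems 2.7 and 4.4 give

$$10^{-10n}\le1-\mu_n^*\le6(0.92)^n.$$

Thus $\mu=1$ is the smallest factor that works in all dimensions. By Proposition 4.5, the same is true for kernels of gradient type.

We have not tried to optimize either exponential base. The margin below 1 is too small to exploit numerically, so the practical content of Theorem 2.7 lies at $\mu=1$. Our cycles also do not determine the critical factor for separable kernels on boxes. Theorem 2.7 places it strictly below 1, but it may be much smaller than $\mu_n^*$.

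## A A barrier for general convex sets

**Lemma A.1** *Let $B$ be closed and convex, and let $y,x'\in\operatorname{int}B$. There is a closed convex function $\psi$ with domain $\operatorname{int}B$, continuously differentiable there, such that $\nabla\psi(x')=0$ and*

$$\langle z-x,\nabla\psi(x)\rangle\le\|x-y\|^2\qquad\text{for all }x\in\operatorname{int}B,\ z\in B.$$

*Proof.* The sets $B_s=sy+(1-s)B$ decrease as $s\in(0,1)$ increases, and their interiors cover $\operatorname{int}B$. Choose $t\in(0,1)$ with $x'\in B_t$, and define

$$q_x(s)=\operatorname{dist}^2(x,B_s),\qquad\psi(x)=\int_0^t\frac{q_x(s)}{s^3}\,ds.$$

The function $\psi$ is convex, and it is closed by Fatou's lemma. Since $q_x(s)=(1-s)^2\operatorname{dist}^2\big((x-sy)/(1-s),B\big)$, the function $q$ is continuously differentiable in $(x,s)$.

If $x\notin\operatorname{int}B$, then $q_x(s)\ge s^2\rho^2$, where $\rho>0$ is the radius of a ball about $y$ contained in $\operatorname{int}B$. Hence $\psi(x)=\infty$. Near a point of $\operatorname{int}B$, the integrand vanishes for all small $s$, so $\psi$ is finite and continuously differentiable there. It attains its minimum value, zero, at $x'$.

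Fix $x\in\operatorname{int}B$ and $s\in(0,t]$. Write the projection of $x$ onto $B_s$ as $sy+(1-s)b$ with $b\in B$, and let $v=x-sy-(1-s)b$. Then $v\in N_B(b)$ and $\nabla_xq_x(s)=2v$. We also have $q_x(s')\le\|x-s'y-(1-s')b\|^2$, with equality at $s'=s$, so $q_x'(s)=2\langle v,b-y\rangle$. For $z\in B$, it follows that

$$2\langle v,z-x\rangle\le2\langle v,b-x\rangle=sq_x'(s)-2q_x(s).$$

Dividing by $s^3$ and integrating gives

$$\langle z-x,\nabla\psi(x)\rangle\le q_x(t)/t^2\le\|x-y\|^2,$$

where the last inequality holds because $ty+(1-t)x\in B_t$. □

Taking $H(\cdot,y)=\nabla\psi$ for each $y$ gives a double regularization of gradient type for $B$, with any factor $\mu>0$.
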